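# The Very Sparse Limit of Basis Pursuit with Correlated Gaussian Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—With independent Gaussian measurements, Basis Pursuit recovers a signal of small density $\rho$ at sampling ratio about $2\rho\log(1/\rho)$. For Gaussian designs with covariance $E[H_{ia}H_{jb}]=\frac1MC_{ij}D_{ab}$ and $D_{aa}=1$, a replica calculation predicts an extra factor $\psi_K(D)$. We determine the true limit for random supports with balanced random signs. The dimension tends to infinity first, along a subsequence if necessary, and then $\rho\to0$. If the spectral weight of $D$ near zero vanishes uniformly over the variables, there are two possibilities. Either no sampling ratio below one gives recovery with high probability, at any density, or the boundary is asymptotic to $2\Psi\rho\log(1/\rho)$ with $1\le\Psi<\infty$. The second case holds under a Szegő-type condition, such as a lower bound on the diagonal of $\log D$, and a one-spike formula then gives $\Psi$. The condition number may be unbounded, and $\Psi$ can differ from the replica value by any factor. Every Toeplitz covariance with a log-integrable spectral density has $\Psi=1$. For absolutely continuous spectra with a piecewise monotone, almost everywhere positive density, we find the exact criterion separating the two cases.**

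***Index Terms*—Compressed sensing, Basis Pursuit, correlated designs, phase transition, Szegő condition.**

## I. Introduction

Basis Pursuit estimates a sparse vector $x_0\in\mathbb R^N$ from $y=Hx_0\in\mathbb R^M$ by minimizing $\|x\|_1$ subject to $Hx=y$. For independent Gaussian entries it has a sharp phase boundary in the plane of $\alpha=M/N$ and $\rho=K/N$, where $K$ is the sparsity. As $\rho\to0$, this boundary is asymptotic to $\alpha=2\rho\log(1/\rho)$ [2].

Ramezanali, Mitra and Sengupta [1] asked for the corresponding formula when the variables have a general correlation matrix $D$. Assuming that the replica solution resembles the uncorrelated one, they obtained

$$\alpha\sim2\psi_K(D)\,\rho\log(1/\alpha),\qquad \psi_K(D)=\tfrac1K\,E\,\mathrm{tr}(D_A^{-1})\ge1, \tag{1}$$

where $A$ is the random support. An earlier replica treatment is [4].

Rigorous work has not supplied such a formula. For each signal the transition occurs at the statistical dimension of a cone [3], which is defined by an $N$-dimensional random optimization. The asymptotic descriptions in [5], [6] are also implicit, and they concern well-conditioned $D$. Explicit sample bounds assume restricted eigenvalues [7], [8] or incoherence [9], [10]. These assumptions exclude many simple designs. For instance, if $D$ is Toeplitz and its continuous spectral density has a zero, then $\lambda_{\min}(D_A)\to0$ at every fixed $\rho>0$, because $A$ contains long runs. Recent work treats random supports for arbitrary designs, using another algorithm and a number of samples of order $K^4$ [11]. The uncorrelated boundary has also been established for a class of deterministic matrices [12].

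We solve the problem of [1] in the limit $N\to\infty$ followed by $\rho\to0$, with $D$ independent of $\rho$. Under a uniform nonsingularity condition, the form of (1) and the inequality "factor $\ge1$" are correct, unless recovery is unreliable at every point with $\alpha<1$. The factor itself needs two corrections. Under a Szegő-type condition we compute it, and it equals one for stationary designs, however ill conditioned. Theorem 3 shows that this condition is sharp for piecewise monotone spectra.

Our central quantity is the energy of the minimal-norm dual certificate. This certificate appears in [13], and its dual form is the compatibility-type constant used for Lasso lower bounds in [14], [15]. The main new step corrects a certificate one spectral band at a time. It uses Gaussian slab estimates in the manner of discrepancy theory [16], and is in the spirit of the de Leeuw–Kahane–Katznelson construction [17].

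*Outline of the Paper:* Section II gives the model and the theorems. Section III bounds the threshold for a fixed sign pattern, and checks the bounds on the uncorrelated case. Section IV takes the very sparse limit and ends with Toeplitz matrices and two comparisons with (1). The Gaussian estimates are proved in the Appendix.

## II. Problem Formulation

Let $H=M^{-1/2}C^{1/2}GD^{1/2}$, where $G$ has independent standard Gaussian entries, $C$ and $D$ are positive definite, and $D_{aa}=1$. One matrix $D$ is fixed for each $N$. The signal is independent of $H$. Its signs $s_a=\mathrm{sgn}(x_{0a})$ are independent, with $P(s_a=1)=P(s_a=-1)=\rho/2$, and its magnitudes are arbitrary.

We write $A$ for the support, $K=\rho N$, $\ell=\log(1/\rho)$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. Recovery means that $x_0$ is the unique minimizer. The phase boundary $\alpha_c(\rho)$ is the infimum of the $\alpha\in(0,1]$ for which recovery from $\lfloor\alpha N\rfloor$ measurements has probability tending to one.

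The spectral weight of $D$ near zero is measured by

$$\omega(\epsilon)=\sup_N\max_a\ \epsilon\,[(D+\epsilon I)^{-1}]_{aa}.$$

We use two conditions, the second stronger than the first:

$$\text{(R)}\quad\lim_{\epsilon\to0}\omega(\epsilon)=0,\qquad\qquad\text{(S)}\quad\omega(\epsilon)\le\frac{B}{\log(1/\epsilon)}\ \text{ for }0<\epsilon<1 .$$

A uniform bound $(\log D)_{aa}\ge-b$ implies (S) with $B=2b+3$. Indeed, the spectral measure $\mu_a$ of $D$ at $e_a$ then satisfies $\int\log_+(1/x)\,d\mu_a\le b+1$. Moreover $\int\frac{\epsilon}{x+\epsilon}d\mu_a\le\mu_a([0,\sqrt\epsilon])+\sqrt\epsilon$.

For $\lambda\ge0$ put $D_\lambda=(D^{-1}+\lambda I)^{-1}$. Define the set of certificates and the *capacity* of $s$ by

$$\mathcal F(s)=\{v: v_A=s_A,\ \|v\|_\infty\le1\},\qquad \mathrm{Cap}_\lambda(s)=\min_{v\in\mathcal F(s)}v^\top D_\lambda^{-1}v .$$

Write $\mathrm{Cap}=\mathrm{Cap}_0$, so that $\mathrm{Cap}\le\mathrm{Cap}_\lambda\le\mathrm{Cap}+\lambda N$. Without the constraint $\|v\|_\infty\le1$, the value of $\mathrm{Cap}(s)$ would be $s_A^\top D_A^{-1}s_A$, whose mean is $K\psi_K(D)$. The replacement for $\psi_K(D)$ is

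$$\psi_*=\inf_{0<\rho<1}\frac{c(\rho)}\rho,\qquad c(\rho)=\inf\{c:\ P(\mathrm{Cap}(s)\le cN)\to1\}\in[0,\infty].$$

Each variable also has a *screened variance* and a *one-spike capacity*,

$$\sigma_a^2(\lambda)=(D_\lambda)_{aa},\qquad\kappa_a(\lambda)=\mathrm{Cap}_\lambda(e_a).$$

For $X\sim\mathcal N(0,D)$ and independent white noise $\xi$, the first is the variance of $X_a$ given $X+\lambda^{-1/2}\xi$. For small $\lambda$, this conditioning removes only the factors shared by very many variables. We need two limits.

- $\sigma_*^2$ is the essential maximum of the screened variances. If $u>\sigma_*^2$, then for every $\lambda>0$ only $o(N)$ indices have $\sigma_a^2(\lambda)>u$. If $u<\sigma_*^2$, then for some $\lambda>0$ the fraction of such indices stays bounded away from zero.
- $\kappa_*$ is the mean one-spike capacity: $\lim_{\lambda\to0}\limsup_N|\frac1N\sum_a\kappa_a(\lambda)-\kappa_*|=0$.

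Under (R) both families are bounded (Lemma 2) and monotone in $\lambda$. A diagonal argument therefore produces both limits along a subsequence of any sequence of $N$. Theorems 1 and 2 assume that they exist. We call $D$ *homogeneous* if

$$\lim_{\lambda\to0}\limsup_N\frac1N\sum_a|\sigma_a^2(\lambda)-\sigma_*^2|=0 .$$

**Theorem 1** (Dichotomy). *Assume (R) and put $\Psi=\sigma_*^2\psi_*$. Then $\Psi\ge\sigma_*^2\kappa_*\ge1$. If $\Psi=\infty$, then $\alpha_c(\rho)=1$ for every $\rho\in(0,1)$. If $\Psi<\infty$, then*

$$\alpha_c(\rho)\sim2\Psi\rho\log(1/\rho)\qquad(\rho\to0). \tag{2}$$

**Theorem 2** (One-Spike Formula). *Assume (S). Then (2) holds with $\Psi=\sigma_*^2\kappa_*<\infty$, and $\Psi=1$ if and only if $D$ is homogeneous. For each $\eta>0$ and all sufficiently small $\rho$, the recovery probability tends to zero when $\alpha\le(2-\eta)\Psi\rho\log(1/\rho)$.*

**Theorem 3** (Toeplitz Designs). *Let $D_{ab}=\int e^{i(a-b)\theta}d\nu(\theta)$, where $\nu$ is a symmetric probability measure on the circle with absolutely continuous part $f\,d\theta/2\pi$. With $|\cdot|$ denoting normalized Lebesgue measure, consider the condition*

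$$\sup_{k\ge1}\ k\,\big|\{f\le e^{-k}\}\big|<\infty. \tag{3}$$

*(a) If (3) holds, in particular if $\log f$ is integrable, then $\alpha_c(\rho)\sim2\rho\log(1/\rho)$.*

*(b) Suppose that $\nu$ has no singular part, $f>0$ almost everywhere, and $f$ is monotone on each of finitely many arcs covering the circle. If (3) fails, then the recovery probability tends to zero for every $\rho\in(0,1)$ and every $\alpha<1$.*

For example, take $f(\theta)\propto\exp(-|\theta|^{-p})$ with $p>0$. The uncorrelated law holds for $p\le1$, and the recovery phase disappears for $p>1$.

When there are no large common factors, the order of the limits is immaterial.

**Corollary 1.** *Assume (S) and $\mathrm{tr}D^2=O(N)$. Let $\rho=\rho_N\to0$ with $K\to\infty$, and fix $\eta>0$. The recovery probability tends to one if $M\ge(2+\eta)K\log(N/K)$, and to zero if $M\le(2-\eta)K\log(N/K)$.*

TABLE I: Principal symbols.

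| Symbol | Meaning |
|---|---|
| $\omega(\epsilon)$ | Spectral weight of $D$ near zero |
| $\mathrm{Cap}_\lambda(s)$ | Least energy of a certificate for $s$ |
| $\sigma_*^2$ | Essential maximum of the screened variances |
| $\kappa_*$, $\psi_*$ | Capacity per spike, for one spike and for many |
| $\delta(s)$ | Statistical dimension, defined in (5) |

## III. Basis Pursuit with a Fixed Sign Pattern

Define the concave, positively homogeneous function

$$\gamma_s(h)=\min_{v\in\mathcal F(s)}\langle v,h\rangle=\langle s,h\rangle-\|h_{A^c}\|_1=2\sum_{a:\,s_ah_a>0}|h_a|-\|h\|_1 .$$

By the minimax theorem,

$$\sqrt{\mathrm{Cap}_\lambda(s)}=\max_{\|h\|_{D_\lambda}\le1}\gamma_s(h),\qquad \mathrm{Cap}_\lambda(s)=\max_h\big(2\gamma_s(h)-\|h\|^2_{D_\lambda}\big). \tag{4}$$

Recovery holds exactly when $\ker H$ contains no $h\ne0$ with $\gamma_s(h)\ge0$. The subspace $D^{1/2}\ker H$ is uniformly random and does not depend on $C$. For $X\sim\mathcal N(0,D)$, put

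$$\delta(s)=E\Big[\max\{\langle X,h\rangle:\gamma_s(h)\ge0,\ \|h\|_D\le1\}^2\Big]. \tag{5}$$

By [3, Thm. 7.1], failure when $M\ge\delta+u$, and recovery when $M\le\delta-u$, each have probability at most $4\exp(-u^2/(8(\delta+u)))$. It therefore suffices to estimate $\delta$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $g$ be a standard Gaussian vector in a Euclidean space containing vectors $y_1,\dots,y_N$. Suppose $\|y_b\|\le\sigma$ for $b\notin J$, and let $t\ge2\sigma$. There is a random vector $g'$, coupled with $g$, such that $\langle y_b,g'\rangle=0$ for $b\in J$, $|\langle y_b,g'\rangle|\le t$ for all $b$, and*

$$E\|g-g'\|^2\le|J|+4Ne^{-t^2/2\sigma^2},\qquad Ee^{\langle y,g'\rangle}\le e^{\|y\|^2/2}\ \text{ for all }y .$$

**Proposition 1** (Upper Bound). *Let $\ell\ge2$, $\sigma,\lambda>0$, $0<\eta<1$ and $n_\sigma=\#\{b:\sigma_b(\rho)>\sigma\}$. Then*

$$\sqrt{\delta(s)}\le\Big(\frac{\sigma\sqrt{2\ell}}{1-\eta}+\frac1{\eta\sqrt\lambda}\Big)\sqrt{\mathrm{Cap}_\lambda(s)}+3\sqrt K+\sqrt{n_\sigma}.$$

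*Proof.* Let $v$ attain $\mathrm{Cap}_\lambda(s)$, and let $J$ consist of the $b$ with $|v_b|>\eta$ or $\sigma_b(\rho)>\sigma$. Then $A\subset J$ and $|J|\le\mathrm{Cap}_\lambda/(\lambda\eta^2)+n_\sigma$.

Write $X=D^{1/2}g$ and $Q=(I+\rho D)^{-1/2}$. The vectors $y_b=QD^{1/2}e_b$ have norms $\sigma_b(\rho)$. Apply Lemma 1 with $t=\sigma\sqrt{2\ell}$, and set $\tau=t/(1-\eta)$. Then $v-\tau^{-1}D^{1/2}Qg'$ belongs to $\mathcal F(s)$.

Consequently every $h$ admissible in (5) satisfies

$$\langle X,h\rangle\le\langle X-D^{1/2}Qg'+\tau v,h\rangle\le\|(I-Q)g\|+\|g-g'\|+\tau\sqrt{\mathrm{Cap}_\lambda}.$$

Take $L^2$ norms, using $\mathrm{tr}(I-Q)^2\le\mathrm{tr}(I-Q^2)\le\rho N$. ∎

**Proposition 2** (Lower Bounds). *(a) Fix $\sigma,\lambda,\beta,\kappa>0$. Suppose that $K\ge1$, that at least $\beta N$ indices have $\sigma_a(\lambda)\ge\sigma$, and that $\mathrm{Cap}(s)\ge\kappa K$. Then $\delta(s)\ge(2-o(1))\sigma^2\kappa K\ell$ as $\rho\to0$, uniformly in $N$, $D$ and $s$.*

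*(b) For $s\ne0$ and $\epsilon>0$,*

$$\sqrt{\delta(s)/N}\ge\frac{1-\omega(\epsilon)}{1+\sqrt{N/(\epsilon\,\mathrm{Cap}(s))}} .$$

*Proof.* By (4), there is $h^*$ with $\gamma_s(h^*)=1$ and $\|h^*\|_D=\mathrm{Cap}^{-1/2}$. Let $\phi$ be a random vector such that $(X,\phi)$ and $(-X,-\phi)$ have the same law. Since $\gamma_s$ is superadditive, $h=\phi+\|\phi\|_1h^*$ satisfies $\gamma_s(h)\ge0$. By symmetry, $E\langle X,h\rangle=E\langle X,\phi\rangle$. The Cauchy–Schwarz inequality now gives

$$\sqrt\delta\ge\frac{E\langle X,\phi\rangle}{(E\|\phi\|_D^2)^{1/2}+(E\|\phi\|_1^2/\mathrm{Cap})^{1/2}}. \tag{6}$$

For (b), take $\phi=(D+\epsilon I)^{-1}X$. Then $E\langle X,\phi\rangle\ge N(1-\omega(\epsilon))$, $E\|\phi\|_D^2\le N$ and $E\|\phi\|_1^2\le N^2/\epsilon$.

For (a), write $X$ as the sum of $Y\sim\mathcal N(0,D_\lambda)$ and an independent centered Gaussian vector. Let $T=\{a:\sigma_a(\lambda)\ge\sigma\}$. Choose $t$ so that a standard Gaussian exceeds $t$ in absolute value with probability $p=\rho\ell$. Then $t^2\sim2\ell$. Put

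$$\phi_a=\mathrm{sgn}(Y_a)\,\mathbf 1\{|Y_a|>t\sigma_a(\lambda)\}\quad(a\in T),$$

with $\phi_a=0$ elsewhere, and let $n=p|T|\ge\beta K\ell$.

The correlation matrix $R$ of $Y_T$ satisfies $R\preceq LI$, where $L=1/(\lambda\sigma^2)$. By the Schur product theorem, so do all its positive Hadamard powers. Expansion in Hermite polynomials shows that the covariance matrices of $(\phi_a)_{a\in T}$ and $(|\phi_a|)_{a\in T}$ are at most $LpI$. Hence

$$E\langle X,\phi\rangle\ge\sigma tn,\qquad E\|\phi\|_D^2\le Ln,\qquad E\|\phi\|_1^2\le n^2+Ln .$$

Thus (6) is at least $\sigma t/\big(\sqrt{L/n}+\sqrt{(1+L/n)/(\kappa K)}\big)$. The claim follows because $n/K\to\infty$. ∎

For $D=I$ we have $\mathrm{Cap}_\lambda=(1+\lambda)|A|$. The two propositions then give $\delta\sim2K\ell$, in agreement with [2]. For general $D$, it remains to understand the capacity of a random pattern.

## IV. Extreme Sparse Limit

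Condition (R) is in force until Section IV-D, and $0<\lambda\le1$.

### A. One spike

Let $u_a$ attain $\kappa_a(\lambda)$. Put $h^a=D_\lambda^{-1}u_a$, and let $U$ be the matrix with columns $u_a$.

**Lemma 2.** *There is $\kappa_0$, depending only on $\omega$, with the following properties.*

*(i) $1\le\sigma_a^{-2}(\lambda)\le\kappa_a(\lambda)\le\kappa_0$ and $\|h^a\|_1\le3\kappa_0$. Also $\gamma_{e_a}(h^a)=\|h^a\|^2_{D_\lambda}=\kappa_a(\lambda)$.*

*(ii) The number of nonzero entries in each row and column of the matrix $(h^a)_a$ is bounded in terms of $\kappa_0$ and $\lambda$. So is $\|U\|$.*

*(iii) $\sigma_*^2\kappa_*\ge1$, with equality exactly when $D$ is homogeneous. In the homogeneous case $\kappa_*$ automatically exists.*

*Proof.* (i) Dropping the constraint $\|v\|_\infty\le1$ gives $\kappa_a\ge\sigma_a^{-2}\ge1$.

Choose $\epsilon$ with $\omega(\epsilon)\le1/4$. The positive matrix $R=\epsilon(D+\epsilon I)^{-1}$ has all entries at most $1/4$ in absolute value. So $q=(I-R)e_a/(1-R_{aa})$ has $q_a=1$ and $|q_b|\le1/3$ for $b\ne a$. Its energy $q^\top D_\lambda^{-1}q$ is at most $\kappa_0:=\epsilon^{-1}+2$.

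Write $h=h^a$ and $m=\sum_{b\ne a}|h_b|$. Optimality gives $h_b(u_a)_b=-|h_b|$ for $b\ne a$, so $\kappa_a=h_a-m$. Also $\kappa_0\ge\langle h,q\rangle\ge h_a-m/3$. Hence $\|h\|_1=\kappa_a+2m\le3\kappa_0$.

(ii) On the support of $h$ we have $|(u_a)_b|=1$. The support therefore has at most $\|u_a\|_2^2\le\kappa_0/\lambda$ elements. Join $b$ and $b'$ when $|(D_\lambda)_{bb'}|\ge1/(4\kappa_0)$. Since $(D_\lambda^2)_{bb}\le1/\lambda$, this graph has degree at most $16\kappa_0^2/\lambda$.

Split $h=h'+h''$, where $h'$ is carried by the component of $a$ within the support. Then

$$-\|h''\|_1=\langle h'',u_a\rangle\ge\langle h'',D_\lambda h'\rangle\ge-\tfrac34\|h''\|_1,$$

so $h''=0$. The support thus lies within graph distance $\kappa_0/\lambda$ of $a$. This bounds the row and column counts, and $U=D_\lambda(h^a)_a$ gives the norm bound.

(iii) By (i) and the definition of $\sigma_*$,

$$\frac1N\sum_a\sigma_*^2\kappa_a\ge\frac1N\sum_a\frac{\sigma_*^2}{\sigma_a^2}\ge1+\frac1N\sum_a|\sigma_a^2-\sigma_*^2|-o(1).$$

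This proves the inequality, and shows that equality requires homogeneity.

Conversely, fix $\eta>0$. By (ii), for all but $o(N)$ indices $a$, every $b$ in the support of $h^a$ has $\sigma_b\le\sigma_*+\eta$. If also $\sigma_a\ge\sigma_*-\eta$, then

$$\sqrt{\kappa_a}=\|h\|_{D_\lambda}\ge\sigma_ah_a-\sum_{b\ne a}\sigma_b|h_b|\ge\sigma_*\kappa_a-3\eta\kappa_0 .$$

So $\sigma_*\sqrt{\kappa_a}\le1+3\eta\kappa_0$. Under homogeneity the remaining indices have vanishing density as $\lambda\to0$, and each has $\kappa_a\le\kappa_0$. ∎

We will twice use the Efron–Stein inequality [18]. Changing $s_a$ changes $\gamma_s(h)$ by at most $2|h_a|$. So for any deterministic compact set $\mathcal T$,

$$\mathrm{Var}\max_{h\in\mathcal T}\gamma_s(h)\le4\max_{h\in\mathcal T}\|h\|_2^2 . \tag{7}$$

**Lemma 3.** *For fixed $\rho$ and $\eta>0$, we have $P(\mathrm{Cap}(s)\ge(\kappa_*-\eta)K)\to1$.*

*Proof.* Let $\mathrm{Cap}'$ be the capacity with $D_\lambda$ replaced by $\Sigma=D_\lambda+\epsilon I$. Its minimizer $v(s)$ is odd in $s$. Hence $E[s_av]/\rho=E[v\mid s_a=1]$, and this vector belongs to $\mathcal F(e_a)$. Bessel's inequality for the orthonormal variables $s_a/\sqrt\rho$ gives

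$$E\,\mathrm{Cap}'(s)\ge\rho\sum_a\mathrm{Cap}'(e_a)\ge\rho\sum_a\big(\kappa_a(\lambda)-9\kappa_0^2\epsilon\big).$$

The second step tests (4) with $h^a$.

By (7), $\sqrt{\mathrm{Cap}'}$ has variance at most $4/\epsilon$, and it is bounded by $\sqrt{N/\epsilon}$. So $\mathrm{Cap}'=E\,\mathrm{Cap}'+o_P(N)$. Finally $\mathrm{Cap}\ge\mathrm{Cap}'-\lambda N$. Take $\epsilon$ and $\lambda$ small. ∎

### B. The dichotomy

Define

$$\Lambda(s)=\max\{\|h\|_1:\gamma_s(h)\ge0,\ \|h\|_{D_\lambda}\le1\}.$$

**Lemma 4** (Self-Averaging). *Fix $\rho$ and $\lambda$, and suppose that $\Lambda/\sqrt N$ is bounded in probability. Then there are deterministic $m_N\le E\sqrt{\mathrm{Cap}_\lambda}$ with $\sqrt{\mathrm{Cap}_\lambda}=m_N+o_P(\sqrt N)$.*

*Proof.* For $\epsilon\le1$, split $I=D(D+\epsilon I)^{-1}+\epsilon(D+\epsilon I)^{-1}$. This gives

$$\|h\|_2^2\le\epsilon^{-1}\|h\|^2_{D_\lambda}+\omega(\epsilon)\|h\|_1^2 .$$

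Take $\epsilon=N^{-1/2}$, and restrict the first maximum in (4) to $\|h\|_1\le\omega(\epsilon)^{-1/4}\sqrt N$. With probability tending to one, this does not change the maximum. By (7), the restricted maximum has variance $o(N)$. Let $m_N$ be its mean. ∎

**Proposition 3** (Thinning). *Suppose $\psi_*<\infty$ and $0<\eta<1$. There is $\lambda>0$ such that, for every sufficiently small fixed $\rho$, we have $P(\mathrm{Cap}_\lambda(s)\le(\psi_*+3\eta)K)\to1$.*

*Proof.* Choose $\rho_1$ with $c(\rho_1)<(\psi_*+\eta)\rho_1$, and put $\lambda=\eta\rho_1$. For a pattern $s'$ of density $\rho_1$, the event

$$\mathcal G=\{\mathrm{Cap}_\lambda(s')\le(\psi_*+2\eta)\rho_1N\}$$

has probability tending to one. Let $\rho\le q:=\rho_1/4$.

*Step 1: removing the signs.* This step is a version of the sign derandomization in [19]. Put $W(S)=\max_{\|h\|_{D_\lambda}\le1}(2\|h_S\|_1-\|h\|_1)$. We claim that, for a random set $S$ of density $\rho_1/2$, $W(S)$ is stochastically dominated by $\sqrt{\mathrm{Cap}_\lambda(s')}$.

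Both variables have the form

$$\max_{\|h\|_{D_\lambda}\le1}\Big[2\sum_a\big(\chi_a^+(h_a)_++\chi_a^-(h_a)_-\big)-\|h\|_1\Big]$$

with independent pairs $(\chi_a^+,\chi_a^-)$. For $W$, both entries equal $\mathbf 1\{a\in S\}$. For the capacity, $\chi_a^\pm=\mathbf 1\{s_a'=\pm1\}$.

Fix all pairs but one. Each $h$ uses only one entry of the remaining pair. So the event that the maximum exceeds a given level is empty, certain, $\{\chi_a^+=1\}$, $\{\chi_a^-=1\}$, or the union of the last two. In the nontrivial cases its probability is $\rho_1/2$ under the first law and at least $\rho_1/2$ under the second. Replacing the pairs one at a time proves the claim.

*Step 2: bounding $\Lambda$.* Let $s$ have density $\rho$, and let $h$ attain $\Lambda(s)$. Then $\|h_{A^c}\|_1\le\|h_A\|_1$. Add an independent random set $S$ of density $q$.

With conditional probability at least $q/2$, we have $\|h_{S\setminus A}\|_1\ge\frac q2\|h_{A^c}\|_1$. On that event,

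$$W(A\cup S)\ge\|h_A\|_1-(1-q)\|h_{A^c}\|_1\ge\tfrac q2\Lambda(s).$$

The function $W$ is monotone, and $A\cup S$ has density at most $\rho_1/2$. By Step 1, $P(\Lambda>r\sqrt N)\le\frac2qP(\mathcal G^c)$ for a large constant $r$. Thus Lemma 4 applies.

*Step 3: averaging certificates.* Obtain $s$ from $s'$ by keeping each nonzero entry with probability $\rho/\rho_1$. The squared maximal correlation of $s_a$ and $s_a'$ is

$$\max\Big\{\frac\rho{\rho_1},\ \frac{\rho(1-\rho_1)}{\rho_1(1-\rho)}\Big\}=\frac\rho{\rho_1},$$

where the two terms come from odd and even functions. Maximal correlation is unchanged by taking independent copies [20].

Let $v(s')$ attain $\mathrm{Cap}_\lambda(s')$. The vector $v(s')\mathbf 1_{\mathcal G}$ is odd, hence centered. So $\bar v=E[v(s')\mathbf 1_{\mathcal G}\mid s]$ satisfies

$$E\,\bar v^\top D_\lambda^{-1}\bar v\le(\psi_*+2\eta)K .$$

Since $\mathcal F(s')\subset\mathcal F(s)$, we have $\bar v/P(\mathcal G\mid s)\in\mathcal F(s)$ whenever the denominator is positive. Therefore $E[P(\mathcal G\mid s)^2\,\mathrm{Cap}_\lambda(s)]\le(\psi_*+2\eta)K$. As $P(\mathcal G\mid s)\to1$ in probability, Lemma 4 finishes the proof. ∎

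*Proof of Theorem 1.* Lemmas 2 and 3 give $\Psi\ge\sigma_*^2\kappa_*\ge1$.

Suppose $\psi_*=\infty$. For every $\rho$ and $r$, the probability that $\mathrm{Cap}>rN$ does not tend to zero. Proposition 2(b), with $\epsilon$ small and then $r$ large, gives $\alpha_c(\rho)=1$.

Suppose $\psi_*<\infty$. Insert Proposition 3 into Proposition 1 with $\sigma>\sigma_*$, so that $n_\sigma=o(N)$. This gives

$$\limsup_{\rho\to0}\frac{\alpha_c(\rho)}{2\rho\ell}\le\frac{\sigma^2(\psi_*+3\eta)}{(1-\eta)^2}.$$

On the other hand, $c(\rho)\ge\psi_*\rho$, so $P(\mathrm{Cap}>(\psi_*-\eta)K)$ does not tend to zero. Proposition 2(a) with $\sigma<\sigma_*$ bounds the lower limit from below by $\sigma^2(\psi_*-\eta)$. Let $\eta\to0$ and $\sigma\to\sigma_*$. ∎

### C. The Szegő-type condition

Superposing one-spike certificates gives a vector of the right energy, but it violates some constraints. Repairing these directly can be arbitrarily expensive, because $D^{-1}$ is unbounded. We measure the cost of a repair, up to a small uniform error, by the convex function

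$$\Gamma_\eta(z)=\min_{\|e\|_\infty\le\eta}\|z-e\|_{D_\lambda^{-1}}=\max_{\|h\|_{D_\lambda}\le1}\big(\langle z,h\rangle-\eta\|h\|_1\big).$$

The next lemma, proved in the Appendix, is where (S) enters.

**Lemma 5.** *Assume (S), and let $\eta,L_0>0$. There are $C_1,\rho_0>0$, depending only on $B,\eta,L_0$, with the following property for $\rho\le\rho_0$. Let $\xi\sim\mathcal N(0,I_N)$, let $\Phi:\mathbb R^N\to\mathbb R^N$ be odd and $L_0/\sqrt\ell$-Lipschitz, and let $z$ be a conditional expectation of $\Phi(\xi)$. Then*

$$E\,\Gamma_\eta(z)\le C_1\big((E\|z\|_2^2)^{1/2}+\rho\sqrt N\big).$$

**Proposition 4.** *Assume (S), and fix $\lambda$ and $\eta>0$. For all sufficiently small $\rho$, uniformly in $N$,*

$$E\Lambda\le C_B\sqrt K,\qquad E\sqrt{\mathrm{Cap}_\lambda(s)}\le\Big(\rho\sum_a\kappa_a(\lambda)\Big)^{1/2}+\eta\sqrt K,$$

*where $C_B$ depends only on $B$.*

*Proof.* Choose $t$ with $P(|\xi_a|>t)=\rho$, and realize $s_a=\mathrm{sgn}(\xi_a)\mathbf 1\{|\xi_a|>t\}$. Let $\zeta_a$ be the continuous odd function of $\xi_a$ that vanishes on $[0,0.9t]$, equals one on $[t,\infty)$, and is linear in between.

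Then $E[\zeta\mid s]=s$. For small $\rho$, the map $\xi\mapsto\zeta$ is $10/\sqrt\ell$-Lipschitz and $P(\zeta_a\ne0)\le\rho^{3/4}$. Lemma 5 gives $E\,\Gamma_{1/16}(s)\le\frac18C_B\sqrt K$ for a suitable $C_B$.

*The bound on $\Lambda$.* In this step all maxima are over $\|h\|_{D_\lambda}\le1$. If $\gamma_s(h)\ge0$, then $\|h_A\|_1\ge\|h\|_1/2$. So for $\rho\le1/8$,

$$\begin{aligned}\tfrac14E\Lambda&\le E\max_h\Big[\sum_a(|s_a|-\rho)|h_a|-\tfrac18\|h\|_1\Big]\\&\le2E\max_h\Big[\sum_as_a|h_a|-\tfrac1{16}\|h\|_1\Big]\le2E\,\Gamma_{1/16}(s).\end{aligned}$$

The second inequality is symmetrization. The third is the contraction principle, applied given $A$. It states that removing 1-Lipschitz maps from the terms of a Rademacher sum cannot decrease the expected supremum, even with a deterministic function of $h$ added [21].

*The certificate.* Let $V_b$ be the point nearest to $(U\zeta)_b$ in the interval

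$$[-1,1]\cap[2\zeta_b-1,\,2\zeta_b+1].$$

This interval contains $\zeta_b$, and it reduces to $\{s_b\}$ when $s_b\ne0$. Thus $V\in\mathcal F(s)$. The defect $\Delta=V-U\zeta$ is odd and $(2\|U\|+2)$-Lipschitz in $\zeta$.

We claim that $E\|\Delta\|_2^2=O(\rho^{3/2}N)$. Fix $b$, and put $Y_a=U_{ba}\zeta_a$ for $a\ne b$. These variables are independent, symmetric and bounded by one. Put

$$y=\sum_aY_a,\qquad S=\sum_aY_a^2,\qquad m=ES\le\|U\|^2\rho^{3/4}.$$

If $\zeta_b\ne0$, then $|\Delta_b|\le|y|$. This case contributes at most $\rho^{3/4}m$ to $E\Delta_b^2$. If $\zeta_b=0$, then

$$|\Delta_b|=(|y|-1)_+\le|y^2-S|+(S-1)_+ .$$

Here $E(y^2-S)^2\le2m^2$, and $(S-1)_+^2\le\sum_{a\ne a'}Y_a^2Y_{a'}^2$ has mean at most $m^2$. This proves the claim, since $\|U\|$ is bounded by Lemma 2.

Put $z=E[\Delta\mid s]$. Then $Us+z=E[V\mid s]$ belongs to $\mathcal F(s)$. Pairing it with the maximizer in (4) gives, for any $\eta'>0$,

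$$\sqrt{\mathrm{Cap}_\lambda(s)}\le\|Us\|_{D_\lambda^{-1}}+\Gamma_{\eta'}(z)+\eta'\Lambda .$$

The first term has second moment $\rho\sum_a\kappa_a(\lambda)$. By Lemma 5, the second has mean $O(\rho^{1/4}\sqrt K)$. Take $\eta'=\eta/(2C_B)$, and then $\rho$ small. ∎

*Proof of Theorem 2.* Proposition 4 and Lemma 4 give $\psi_*\le\kappa_*$, on letting $\lambda$ and $\eta$ tend to zero. Theorem 1 then gives (2) with $\Psi=\sigma_*^2\kappa_*$, and Lemma 2(iii) identifies the case $\Psi=1$. The failure statement follows from Lemma 3 and Proposition 2(a). ∎

*Proof of Corollary 1.* Since $\mathrm{tr}(D-D_\lambda)\le\lambda\,\mathrm{tr}D^2$, the matrix $D$ is homogeneous with $\sigma_*=\kappa_*=1$. Proposition 4, and Proposition 1 with $\sigma=1$, give $E\sqrt\delta\le(1+o(1))\sqrt{2K\ell}$.

The variable $s^\top Ds$ has mean $K$ and variance at most $K+2\rho^2\mathrm{tr}D^2=O(K)$. Testing (4) with $s$ gives

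$$\mathrm{Cap}\ge|A|^2/s^\top Ds=(1+o_P(1))K .$$

By Proposition 2(a), $\delta\ge(2-o_P(1))K\ell$. Together the two bounds imply $\delta/(2K\ell)\to1$ in probability. ∎

### D. Toeplitz matrices and examples

*Proof of Theorem 3.* Write $\hat h$ for the Fourier series of $h$. The Cauchy–Schwarz inequality gives

$$h_a^2\le\int|\hat h|^2(f+\epsilon)\frac{d\theta}{2\pi}\int\frac1{f+\epsilon}\frac{d\theta}{2\pi}\le\|h\|^2_{D+\epsilon I}\int\frac1{f+\epsilon}\frac{d\theta}{2\pi}.$$

Hence $\omega(\epsilon)\le|\{f\le\sqrt\epsilon\}|+\sqrt\epsilon$. So (R) holds when $f>0$ almost everywhere, and (3) implies (S).

(a) The conditional variance $\sigma_a^2(\lambda)$ decreases as the observation window grows. By stationarity it converges to a number $\sigma^2(\lambda)$ as $\min(a,N-a)\to\infty$. So $D$ is homogeneous with $\sigma_*^2=\sup_\lambda\sigma^2(\lambda)$, and Theorem 2 applies.

(b) Each sublevel set of $f$ is a union of boundedly many arcs. Since (3) fails, there are arcs of center $\theta_0$ and half-length $\vartheta\le\pi$ on which $f\le e^{-k}$, with $k\vartheta$ arbitrarily large. For $j\in\mathbb Z$, put

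$$F_j=\Big(\frac{\sin(j\vartheta/2)}{j\vartheta/2}\Big)^2,\qquad h_j=F_j\cos(j\theta_0).$$

On $[-\pi,\pi]$ we have $\hat F(\theta)=\frac{2\pi}\vartheta(1-|\theta|/\vartheta)_+$. Since $f$ is even, it follows that

$$\|h\|_D^2\le e^{-k}\|h\|_2^2\le\frac{2\pi e^{-k}}\vartheta,\qquad\|h\|_1\ge\sum_jF_j\cos^2(j\theta_0)\ge\frac\pi\vartheta .$$

With $r=\lceil12/\vartheta\rceil$, the $\ell_1$ mass of $h$ outside $[-r,r]$ is at most $2/(3\vartheta)$. Since $\|\cdot\|_D\le\|\cdot\|_1$, we may truncate $h$ to a finite interval containing $[-r,r]$ and keep $\|h\|_D^2\le7e^{-k}/\vartheta$.

Divide the indices into blocks of length $n=2r+1\le34/\vartheta$, omitting a bounded number near the ends. Let $h^{(i)}$ be the translate of $h$ centered on block $i$. Put $\chi_i=\pm1$ if $s=\pm\,\mathrm{sgn}(h^{(i)})$ throughout that block, and $\chi_i=0$ otherwise. Here a zero of $h^{(i)}$ counts as positive.

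The $\chi_i$ are independent and symmetric, and are nonzero with probability $p=2(\rho/2)^n$. When $\chi_i\ne0$ we have $\gamma_s(\chi_ih^{(i)})\ge1/\vartheta$. So $\bar h=\sum_i\chi_ih^{(i)}$ satisfies

$$\gamma_s(\bar h)\ge(1-o_P(1))\frac{pN}{n\vartheta},\qquad E\|\bar h\|_D^2\le\frac{7pNe^{-k}}{n\vartheta}.$$

By (4) and Markov's inequality, $\mathrm{Cap}\ge pe^kN/(476\,T)$ with probability at least $1-1/T-o(1)$, for any $T>1$. Moreover

$$pe^k\ge\exp\big((k\vartheta-34\log(2/\rho))/\vartheta\big),$$

which can be made arbitrarily large. Thus $\mathrm{Cap}/N\to\infty$ in probability, and Proposition 2(b) gives $\delta/N\to1$ in probability. ∎

For $D_{ab}=r^{|a-b|}$ with $0<r<1$, Theorem 3 agrees with the finding $\psi_K=1+O(\rho)$ in [1]. The next two examples disagree with (1).

*Equal correlations.* For $D=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top$, formula (1) gives the factor $1/(1-\epsilon)$. This matrix is Toeplitz with $f=1-\epsilon$, so $\Psi=1$. The common factor raises the capacity per spike to $1/(1-\epsilon)$. It also lowers the variance that produces false positives to $\sigma_*^2=1-\epsilon$, and the two effects cancel.

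*Unequal screened variances.* Let $N$ be even, $0<d<r<\sqrt d<1$, and

$$D=\Sigma+ww^\top,\qquad\Sigma=\bigoplus\begin{pmatrix}d&r\\r&1\end{pmatrix},\qquad w=\sqrt{1-d}\,(1,0,1,0,\dots)^\top .$$

The matrix $D_\lambda-\Sigma_\lambda$ has rank one, bounded norm and period two, so its entries are $O(1/N)$. By (4), we may compute $\sigma_*$ and $\kappa_*$ within one block. This gives $\sigma_*=1$ and

$$\Psi=\frac12\Big(1+\frac1d\Big)+\frac{(r-d)^2}{2d(d-r^2)} .$$

Since $\mathrm{tr}D_A^{-1}=\mathrm{tr}\Sigma_A^{-1}+O(1)$, the factor $\psi_K(D)$ tends to the first term alone. The second term comes from the constraint $\|v\|_\infty\le1$, and it diverges as $r\to\sqrt d$.

## V. Conclusion

For a fixed sequence of correlation matrices satisfying (R), and random supports with balanced signs, the very sparse phase boundary is either trivial or asymptotic to $2\Psi\rho\log(1/\rho)$ with $\Psi\ge1$. Under (S), the factor $\Psi$ is the essential maximum of the screened variances times the mean capacity of one spike. It exceeds one only when common factors leave the variables with unequal screened variances. For piecewise monotone spectra, as in Theorem 3(b), the recovery phase exists exactly when (3) holds.

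Two questions remain open here. We have not shown that a finite $\Psi$ equals $\sigma_*^2\kappa_*$ without (S), and we have no necessary and sufficient condition for general spectral densities. Theorems 1–3 also make no claim about correlations that are tuned to the density $\rho$.

## Appendix

*Proof of Lemma 1.* Let $V'$ be the orthogonal complement of $\{y_b:b\in J\}$, and let $\mu$ be its standard Gaussian measure. Put

$$\mathcal P=\{x\in V':|\langle y_b,x\rangle|\le t\text{ for all }b\}.$$

Projecting $g$ onto $V'$ moves it by at most $|J|$ in mean square. Šidák's inequality [22] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So

$$\log\frac1{\mu(\mathcal P)}\le-N\log(1-e^{-t^2/2\sigma^2})\le2Ne^{-t^2/2\sigma^2}.$$

Let $g'$ have the law of $\mu$ conditioned on $\mathcal P$. By Talagrand's transport inequality [23], it can be coupled with the projection of $g$ at mean square distance at most $2\log(1/\mu(\mathcal P))$. The two displacements are orthogonal, which proves the first estimate.

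For $y\in V'$ we have $Ee^{\langle y,g'\rangle}=e^{\|y\|^2/2}\mu(\mathcal P-y)/\mu(\mathcal P)$. Anderson's inequality [24] gives $\mu(\mathcal P-y)\le\mu(\mathcal P)$. A general $y$ may be replaced by its projection onto $V'$. ∎

*Proof of Lemma 5.* For $k\ge1$, let $P_k$ be the spectral projector of $D$ on $(0,e^{-k}]$. By (S),

$$(P_k)_{bb}\le2\omega(e^{-k})\le2B/k .$$

*Step 1: white noise.* We show that, for $t^2\ge64B$,

$$E\,\Gamma_t(P_k\xi)^2\le24N\exp\big(-kt^2/(32B)\big). \tag{13}$$

Put $k_j=2^jk$, and let $V_j$ be the range of $P_{k_j}-P_{k_{j+1}}$. Only finitely many $V_j$ are nonzero, and the components $\xi_j$ of $\xi$ in them are independent. We construct $\xi_j'\in V_j$ in decreasing order of $j$, keeping $S_j=\sum_{i\ge j}\xi_i'$ bounded by $t$ in every coordinate.

Given the previous steps, let $J_j=\{b:|(S_{j+1})_b|>t/2\}$. Apply Lemma 1 to $\xi_j$ in $V_j$, with this set and with level $t/2$. The vector $y_b$ is the projection of $e_b$ onto $V_j$, so $\|y_b\|^2\le2B/k_j$. The resulting $\xi_j'$ vanishes on $J_j$ and is at most $t/2$ elsewhere. Hence $\|S_j\|_\infty\le t$.

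Apply the exponential moment bound of Lemma 1 successively. It shows that $(S_{j+1})_b$ is sub-Gaussian with variance proxy $(P_{k_{j+1}})_{bb}\le B/k_j$. Thus $E|J_j|\le2N\exp(-k_jt^2/(8B))$, and

$$E\|\xi_j-\xi_j'\|^2\le6N\exp\big(-k_jt^2/(16B)\big).$$

The spaces $V_j$ are orthogonal and invariant under $D_\lambda^{-1}$, which is at most $2e^{2k_j}$ on $V_j$. Therefore

$$E\|P_k\xi-S_0\|^2_{D_\lambda^{-1}}\le12N\sum_{j\ge0}\exp\Big(2k_j-\frac{k_jt^2}{16B}\Big)\le24N\exp\Big(-\frac{kt^2}{32B}\Big).$$

This proves (13).

*Step 2: comparison.* Put $L=L_0/\sqrt\ell$. The Maurey–Pisier inequality [25, Thm. 2.2] states that, for convex $F$ and an independent copy $\xi'$ of $\xi$,

$$EF\big(\Phi(\xi)-E\Phi(\xi)\big)\le EF\big(\tfrac\pi2\Phi'(\xi)\xi'\big).$$

Here $E\Phi(\xi)=0$. Given $\xi$, the vector on the right is centered Gaussian with covariance at most $4L^2I$. By Jensen's inequality, $EF(z)\le EF(2L\xi)$.

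Take $F(x)=\Gamma_\eta(P_kx)$, with $k=\max(1,256BL_0^2/\eta^2)$, and let $t=\eta/(2L)$. For small $\rho$ we have $t^2\ge64B$ and $L\le1$. So (13) gives

$$E\,\Gamma_\eta(P_kz)\le2L\,E\,\Gamma_t(P_k\xi)\le10\rho\sqrt N .$$

Finally, $\Gamma_\eta(z)\le\Gamma_\eta(P_kz)+\|(I-P_k)z\|_{D_\lambda^{-1}}$, and the last term is at most $\sqrt{2e^k}\,\|z\|_2$. ∎

## References

[1] M. Ramezanali, P. P. Mitra, and A. M. Sengupta, "Mean field analysis of sparse reconstruction with correlated variables," *Proc. EUSIPCO*, 2016.

[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[4] K. Takeda and Y. Kabashima, "Statistical mechanical analysis of compressed sensing utilizing correlated compression matrix," arXiv:1001.4361.

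[5] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, vol. 51, 2023.

[6] H. Huang, "LASSO risk and phase transition under dependence," arXiv:2103.16035.

[7] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, 2010.

[8] M. Rudelson and S. Zhou, "Reconstruction from anisotropic random measurements," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy recovery of sparsity," arXiv:math/0605740.

[10] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[11] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211.

[12] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

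[13] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[14] S. van de Geer, "On tight bounds for the Lasso," *J. Mach. Learn. Res.*, vol. 19, 2018.

[15] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[16] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[17] K. de Leeuw, J.-P. Kahane, and Y. Katznelson, "Sur les coefficients de Fourier des fonctions continues," *C. R. Acad. Sci. Paris*, vol. 285, 1977.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[20] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

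[21] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[22] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[24] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[25] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.
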